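\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\newcommand{\f}{\mathbf f}
\newcommand{\Pj}{\mathbf P}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\Y}{\mathbf Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}

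\title{Denoising Loss as a Sampling Distribution for\\ Conditional Generative Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for generative compressed sensing with Fourier measurements rest on the Christoffel function of the generator's range. We prove that the denoising loss of a diffusion model, resolved by frequency, can take its place. For any denoising network and any signal, if each frequency is sampled at a rate that covers its share of the loss, then the signal can be recovered with no more mean squared error than the network makes on a fully observed noisy copy. The constant in this statement is sharp. The sampling distribution can be learned from a number of examples proportional to the number of measurements. In contrast, Monte Carlo Christoffel sampling, and every other method that only evaluates the generator, can need exponentially many evaluations. Prompt mismatch enters through a R\'enyi divergence, with an optimal exponent. For convolutional models the sample complexity is nearly linear in the training loss, in a regime where Christoffel bounds are quadratic in the latent dimension.
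\end{abstract}

\section{Introduction}
In compressed sensing one observes
\begin{equation}\label{eq:cs}
  \mathbf y=\mathbf A\f^*+\be,
\end{equation}
where $\mathbf A$ has far fewer rows than columns, and relies on a model of the signal $\f^*$ to supply the missing information. Bora et al.~\cite{bora} proposed the range of a generative network as this model. For Gaussian $\mathbf A$, the number of measurements needed is governed by the entropy of the prior~\cite{jalal}. In applications such as MRI, however, the rows of $\mathbf A$ come from the Fourier transform, and one must decide which of them to measure.

The established answer is Christoffel sampling, also known as local coherence sampling~\cite{cs4ml,unified,berk22,berk23}. Each frequency is scored by the largest fraction of energy that a difference of two model signals can place on it. If $\kappa$ is the sum of the scores, then about $\kappa$ times the entropy of the model is a sufficient number of measurements. Posterior sampling obeys a bound of the same form~\cite{adcockhuang,rowbottom}. DeLise and Dexter~\cite{source} extended this theory to prompt-conditioned generators, and tested it on a diffusion model.

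Their study exposes three difficulties. First, $\kappa$ is at least a constant fraction of the dimension $k$ of the range, so the bounds are of order at least $k^2$. For their model, the square of the latent dimension $16384$ far exceeds the number of pixels. Second, the Christoffel function has to be estimated from random pairs of generated images, with no finite-sample guarantee. One of their estimates of $\kappa$ is $12$. Third, prompt mismatch is charged through a max-divergence, and they ask whether a KL or R\'enyi divergence could be used for nonuniform recovery.

We address all three by using a part of the diffusion model that the Christoffel function ignores, namely its denoiser. Denoising risk is known to predict the sample complexity of Gaussian measurements~\cite{djm,metzler}. Diffusion priors have also been used to choose measurements heuristically~\cite{elata}, and to recover sparse signals provably from subsampled bases~\cite{lee}. To our knowledge, no earlier result derives a Fourier sampling distribution and a recovery guarantee from the loss of an arbitrary denoiser.

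\subsection{Contributions}
\begin{itemize}
  \item We prove that sampling each frequency at the rate of its denoising loss preserves the denoiser's mean squared error (Theorem~\ref{thm:main}). No ReLU, Lipschitz, coherence or score-accuracy assumption is made.
  \item We give a R\'enyi prompt compatibility factor of every order $\alpha>1$. We show that the resulting exponent is optimal and that no KL version exists (Theorem~\ref{thm:renyi}).
  \item We recover the Christoffel bound for random signals, and improve it from quadratic to nearly linear for convolutional models. Up to a logarithm and an explicit fluctuation factor, loss sampling matches every adaptive scheme of noisy linear measurements (Section~\ref{sec:compare}).
  \item We show that a sampling distribution for $m$ measurements can be learned from $O(m)$ examples and the denoiser (Theorem~\ref{thm:learn}). With the generator alone, exponentially many evaluations can be necessary (Theorem~\ref{thm:lower}).
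\end{itemize}
Our guarantees are nonuniform: the signal is chosen before the mask is drawn. They concern the number and placement of measurements. As with global least squares in~\cite{source} and exact posterior sampling in~\cite{jalal}, the decoder is not claimed to be efficient.

\section{Active learning problem setup}

\subsection{Setup and prompt-conditioned denoisers}
Let $\X=\mathbb R^d$ with Euclidean norm $\|\cdot\|$. Fix an orthogonal decomposition $\X=E_1\oplus\dots\oplus E_n$ into nonzero subspaces, with projections $\Pj_i$ and unit vectors $\be_i\in E_i$. Measuring frequency $i$ returns $\Pj_i\f^*$. For the discrete Fourier transform of a real image, $E_i$ corresponds to a frequency together with its conjugate. We write $\|Z\|_\alpha=(\E|Z|^\alpha)^{1/\alpha}$ for a real random variable $Z$. The symbols $C$ and $\lesssim$ refer to absolute constants.

A \emph{design} is a vector $\lambda\in[0,\infty)^n$, and its \emph{budget} is $|\lambda|=\sum_i\lambda_i$. Its mask $\Omega$ contains each $i$ independently with probability
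\[
  p_i=1-q_i,\qquad q_i=e^{-\lambda_i}.
\]
Thus $\E|\Omega|\le|\lambda|$. If $\lambda=m\mu$ for a probability vector $\mu$, then $\Omega$ is the set of values taken by a $\mathrm{Poisson}(m)$ number of independent draws from $\mu$. A fixed number $\lceil2m\rceil$ of draws contains such a mask except with probability $e^{-m/3}$.

Following~\cite{source}, we distinguish three prompts. The signal prompt $c_*$ determines the law of $\f^*$. This law is arbitrary and may be a point mass. The sampling prompt $c_s$ determines a distribution $\mu_{c_s}$ on frequencies. The recovery prompt $c_r$ determines a denoiser, as follows.

Fix a schedule $0=s_0<s_1<\dots<s_T=\sigma^{-2}$ and put $\Delta_t=s_t-s_{t-1}$. The \emph{noising process} of $\f^*$ is
\begin{equation}\label{eq:noising}
  \Y_0=\mathbf 0,\qquad \Y_t=\Y_{t-1}+\Delta_t\f^*+\sqrt{\Delta_t}\,\bg_t,
\end{equation}
where the $\bg_t$ are independent standard Gaussian vectors. Hence $\Y_t/s_t$ is $\f^*$ plus white noise of variance $1/s_t$. A \emph{denoiser} is any family of Borel maps $\Phi_t=\Phi_t(\cdot,c_r)\colon\X\to\X$, $0\le t\le T$, where $\Phi_t(\Y_t)$ is regarded as an estimate of $\f^*$. Any guidance scale is allowed. The final denoising error is
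\[
  \mathcal E=\big(\E\|\Phi_T(\Y_T)-\f^*\|^2\big)^{1/2}.
\]
The associated generator maps a Gaussian latent vector $\bw=(\bw_1,\dots,\bw_T)$ to $\Phi_T(\Y_T)$, where now
\begin{equation}\label{eq:sampler}
  \Y_0=\mathbf 0,\qquad \Y_t=\Y_{t-1}+\Delta_t\Phi_{t-1}(\Y_{t-1})+\sqrt{\Delta_t}\,\bw_t .
\end{equation}
This is ancestral diffusion sampling~\cite{ho}, written in the coordinates of~\cite{montanari}.

\subsection{Loss sampling and prompt compatibility}
Recall that the Christoffel function of a set $\mathbb S\subseteq\X$ and its sum are
\[
  K(\mathbb S)(i)=\sup_{\mathbf h\in\mathbb S\setminus\{\mathbf 0\}}\frac{\|\Pj_i\mathbf h\|^2}{\|\mathbf h\|^2},
  \qquad \kappa(\mathbb S)=\sum_iK(\mathbb S)(i).
\]
For a recovery class $\F$, the sample complexity in~\cite{source} is an entropy term multiplied by $\Lambda=\max_iK(\F-\F)(i)/\mu_{c_s}(i)$. We replace the supremum over all differences by the errors that the denoiser actually makes.

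\begin{definition}[Loss spectrum]
Along the noising process~\eqref{eq:noising}, let
\[
  \ba_t=\sqrt{\Delta_t}\,\big(\f^*-\Phi_{t-1}(\Y_{t-1})\big),
  \qquad
  \ell_i=\sum_{t=1}^T\|\Pj_i\ba_t\|^2 .
\]
The random vector $(\ell_i)$ is the \emph{loss spectrum}, and $H=\sum_i\E\ell_i$ is the \emph{total loss}. The loss left \emph{uncovered} by a design is $U(\lambda)=\sum_i(\ell_i-\lambda_i)_+$. We write
\[
  \Xi(\lambda)=\E\,U(\lambda),\qquad \beta(\lambda)=\E\min\{1,U(\lambda)\}\le\Xi(\lambda).
\]
\end{definition}

\begin{definition}[R\'enyi prompt compatibility factor]
Let $\alpha>1$, and suppose that $S_\alpha=\sum_i\|\ell_i\|_\alpha$ is positive and finite. The \emph{loss sampling distribution} is $\nu_{c_*,c_r}(i)=\|\ell_i\|_\alpha/S_\alpha$. Define
\[
  \Lambda_\alpha(c_*,c_r,c_s)=S_\alpha\exp\mathsf D_\alpha(\nu_{c_*,c_r}\,\|\,\mu_{c_s}),
  \qquad
  \mathsf D_\alpha(\nu\|\mu)=\frac{1}{\alpha-1}\log\sum_{i:\,\nu(i)>0}\frac{\nu(i)^\alpha}{\mu(i)^{\alpha-1}} .
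\]
We call $B_\alpha=S_\alpha/H\ge1$ the \emph{fluctuation factor}.
\end{definition}

The natural choice for a sampling prompt is $\mu_{c_s}=\nu_{c_s,c_s}$, but our results allow any $\mu_{c_s}$.

\begin{remark}[Meaning of the total loss]
The number $H/2$ is the denoising term of the variational training objective~\cite{kingma}. Suppose that the signal law $\pi_{c_*}$ and a prior $\pi_{c_r}$ have bounded support, and that $\Phi_t$ is the posterior mean under $\pi_{c_r}$. By the identities of~\cite{gsv,verdu}, as the schedule is refined,
\[
  H\longrightarrow 2I(\f^*;\f^*+\sigma\bg)+2\,\KL\big(\pi_{c_*}*\mathcal N(\mathbf 0,\sigma^2\mathbf I)\,\big\|\,\pi_{c_r}*\mathcal N(\mathbf 0,\sigma^2\mathbf I)\big).
\]
The total loss is thus twice the information in the signal, plus an additive penalty for a wrong recovery prompt.
\end{remark}

\section{Main theoretical results}
All proofs are given in Appendix~\ref{app:proofs}. Throughout, the mask is independent of the signal.

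\subsection{Recovery from denoising}\label{sec:recovery}
We first describe the decoder. Run the generator~\eqref{eq:sampler} on a latent vector $\bw$, and define $\ba_t=\sqrt{\Delta_t}(\f^*-\Phi_{t-1}(\Y_{t-1}))$ along this path. Start frequency $i$ with the allowance $b_{i,0}=\lambda_i$. At step $t$, let $\bu_{i,t}$ be the projection of $\Pj_i\ba_t$ onto the centered ball of radius $\sqrt{b_{i,t-1}}$ in $E_i$, and put $b_{i,t}=b_{i,t-1}-\|\bu_{i,t}\|^2$. Set
\[
  L_i=\exp\sum_{t}\Big(\langle\bu_{i,t},\bw_t\rangle-\tfrac12\|\bu_{i,t}\|^2\Big).
\]
The path is generated without using $\f^*$, so $L_i$ depends on $\f^*$ only through $\Pj_i\f^*$. Therefore
\begin{equation}\label{eq:decoder}
  \widehat\f=\E_{\bw}\Big[\Phi_T(\Y_T)\prod_{i\in\Omega}\frac{L_i-q_i}{p_i}\Big]
\end{equation}
is a function of the measurements. It is an average of generated signals, with weights that may be negative.

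\begin{theorem}[Denoising implies Fourier recovery]\label{thm:main}
Fix a schedule, a denoiser and a design $\lambda$. The following hold for every law of $\f^*$, with decoders that do not depend on that law.
\begin{enumerate}
  \item[(i)] If $\|\f^*\|\le R$ and $\|\Phi_T(\cdot)\|\le R$, then the estimator~\eqref{eq:decoder} satisfies
  \[
    \big(\E\|\widehat\f-\f^*\|^2\big)^{1/2}\le\mathcal E+8R\sqrt{\beta(\lambda)} .
  \]
  \item[(ii)] Without any boundedness assumption, for each $r>0$ there is a decoder $\widehat\f_r$ with
  \[
    \PP\big(\|\widehat\f_r-\f^*\|>r\big)\le16\,\E\min\Big\{1,\frac{\|\Phi_T(\Y_T)-\f^*\|^2}{r^2}\Big\}+256\,\beta(\lambda).
  \]
\end{enumerate}
\end{theorem}

In particular, if $\ell_i\le\lambda_i$ for all $i$ almost surely, subsampling costs nothing in mean squared error. Part (i) also bounds the error of the conditional mean of $\f^*$ given the measurements, since that estimator is optimal. A posterior sample has twice the mean squared error of the conditional mean.

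\begin{remark}[The constant is sharp]
Take $d=n=T=\sigma=1$, $\Phi_0=0$, and $\f^*=\pm\sqrt v$ with equal probabilities, so that $\ell_1=v$. If $\Phi_1$ is the posterior mean, comparison with the best linear estimator gives $\mathcal E^2\le v/(1+v)$. Every decoder has mean squared error at least $ve^{-\lambda_1}$. Matching the denoiser therefore requires $\lambda_1\ge\log(1+v)$, which is $(1-o(1))\ell_1$ as $v\to0$.
\end{remark}

\begin{remark}[Measurement noise]
Suppose that we observe $\Pj_i(\f^*+\be)$, with $\be$ independent of $\Omega$. Theorem~\ref{thm:main} still holds if the noising process and the loss spectrum are formed from $\f^*+\be$, while all errors are measured from $\f^*$. The proof is unchanged, because Theorem~\ref{thm:transfer} allows an arbitrary target.
\end{remark}

\begin{remark}[Relation to channel comparison]
The closest earlier idea is that a channel with a small contraction coefficient is dominated, in the less-noisy order, by an erasure channel. Polyanskiy and Wu~\cite{pw} develop this comparison for products and networks of channels, and Makur and Polyanskiy~\cite{mp} give its $\chi^2$ form. In Theorem~\ref{thm:main}, each frequency has a single allowance, which is spent at times that depend on the unknown signal. Moreover, one explicit decoder serves all signals.
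\end{remark}

\subsection{Sample complexity under prompt mismatch}
Theorem~\ref{thm:main} reduces the choice of measurements to making the uncovered loss small.

\begin{theorem}[R\'enyi sample complexity]\label{thm:renyi}
Let $\alpha>1$ and $\delta>0$.
\begin{enumerate}
  \item[(i)] We have $\Xi(m\mu_{c_s})\le\delta$ whenever
  \[
    m\ge(S_\alpha/\delta)^{1/(\alpha-1)}\,\Lambda_\alpha(c_*,c_r,c_s).
  \]
  In particular, if $\alpha\ge1+\log(S_\alpha/\delta)$, it suffices that
  \begin{equation}\label{eq:linear}
    m\ge e\,B_\alpha H\exp\mathsf D_\alpha(\nu_{c_*,c_r}\|\mu_{c_s}).
  \end{equation}
  \item[(ii)] For every $k\ge2$ there is a model with $k\le S_\alpha\le9\alpha k$ and $\mathcal E$ arbitrarily small that has the following properties. For some $\mu_{c_s}$, every decoder has error at least $1$ with probability at least $1/4$ unless $m\ge c_\alpha S_\alpha^{1/(\alpha-1)}\Lambda_\alpha$, where $c_\alpha>0$ depends only on $\alpha$. For some $\mu_{c_s}$ with $\KL(\nu_{c_*,c_r}\|\mu_{c_s})\le1$, the same failure occurs unless $m\ge e^k$.
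\end{enumerate}
\end{theorem}

This answers the question of~\cite{source} for loss sampling. A R\'enyi divergence of logarithmic order can replace the max-divergence, a fixed order $\alpha$ costs the factor $S_\alpha^{1/(\alpha-1)}$, and the KL divergence gives no polynomial guarantee.

\subsection{Comparison with Christoffel and general linear sampling}\label{sec:compare}
For a prior supported in the centered ball of radius $R$, the \emph{Bayes denoiser} is $\Phi_t(\Y_t)=\E[\f^*\mid\Y_t]$ with the schedule $s_t=2^{t-T}\sigma^{-2}$, $t\ge1$. Here $T$ is the least positive integer for which $s_1\le R^{-2}$, so $T\lesssim\log(2+R/\sigma)$.

\begin{proposition}[Reduction to Christoffel sampling]\label{prop:christoffel}
Let $\f^*$ take values in a class $\F$ that lies in the centered ball of radius $R$ and is covered by $N\ge3$ balls of radius $\eta$. Use the Bayes denoiser with $\sigma^2=\eta^2/\log N$. Then $\mathcal E^2\le3\eta^2$, and $\beta(m\mu_{c_s})\le\delta$ whenever $m\ge14\,\delta^{-1}\Lambda\log N$. Moreover,
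\[
  \|\ell_i\|_\alpha\lesssim T\,(\log N+\alpha)\,K(\F-\F)(i)\qquad\text{for all } i \text{ and all }\alpha\ge1 .
\]
\end{proposition}

At a fixed confidence level, Theorem~\ref{thm:main}(ii) now gives error $O(\eta)$ from $O(\Lambda\log N)$ measurements, which is the rate of~\cite{source,rowbottom}. Next we compare with measurements that need not be Fourier coefficients.

\begin{corollary}[Comparison with all linear measurements]\label{cor:optimal}
Let $\|\f^*\|\le R$. Suppose that some scheme attains mean squared error at most $\eta^2>0$ from $m_0\ge1$ adaptively chosen unit-norm linear measurements, each with independent $\mathcal N(0,\tau^2)$ noise. Let $0<\varepsilon\le1$. For the Bayes denoiser at a suitable $\sigma$, and any $\alpha>1$ with $\alpha\ge1+\log\big(64R^2S_\alpha/(\varepsilon\eta)^2\big)$, loss sampling attains root mean squared error at most $(1+2\varepsilon)\eta$ with budget at most
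\[
  e\,B_\alpha\Big(1+\frac{4m_0}{\varepsilon}\log\big(1+R^2/\tau^2\big)\Big).
\]
\end{corollary}

The factor $B_\alpha$ cannot be dropped. A signal drawn uniformly from $\be_1,\dots,\be_n$ has entropy $\log n$ but needs $\Omega(n)$ frequencies. The factor is small when each Fourier coefficient of the denoising error is a sum of many independent local terms.

\begin{proposition}[Convolutional models]\label{prop:conv}
Consider Fourier measurements of images with $d$ pixels, partitioned into $J$ blocks of at most $v$ pixels each. Let $\ba^{(j)}$ be the restriction of $(\ba_1,\dots,\ba_T)$ to block $j$. Suppose that the blocks can be colored with $\chi$ colors so that the $\ba^{(j)}$ of each color are mutually independent. Then
\[
  S_\alpha\lesssim\chi^2\alpha^2\Big(H+v\,\big\|\max_j\|\ba^{(j)}\|^2\big\|_\alpha\Big).
\]
\end{proposition}

The hypothesis holds with $\chi=O(1)$ for a convolutional generator with independent latent pixels and a convolutional denoiser, provided the blocks are squares wider than the combined receptive field. Once the image is large enough for $H$ to dominate the second term, \eqref{eq:linear} is linear in $H$ up to logarithms.

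For a concrete comparison, let a Lipschitz generator map $J$ independent bounded latent vectors, each of dimension $k/J$, to $J$ blocks of $v\le J$ pixels. The Bayes denoiser acts blockwise, so $\chi=1$. Applying estimate~\eqref{eq:Z} below to each block with $\eta=\sigma$ shows that $S_\alpha$ is at most $k$ times logarithmic factors, for logarithmic $\alpha\ge\log J$. If the range contains a smooth $k$-dimensional piece with tangent projection $\Pi$, then
\[
  \kappa\ge\sum_i\|\Pj_i\Pi\|_{\mathrm{op}}^2\ge\frac12\sum_i\|\Pj_i\Pi\|_F^2=\frac k2 .
\]
The Christoffel bound is then at least $k^2/2\ge d/2$.

\subsection{Learning the sampling distribution}
The Monte Carlo method of~\cite{cs4ml,source} takes a coordinatewise maximum over differences of generated signals. Algorithm~\ref{alg:loss} takes the same maximum over loss spectra. It costs $MT$ denoiser evaluations and Fourier transforms.

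\begin{algorithm}[h]
\caption{Empirical loss sampling}\label{alg:loss}
\begin{algorithmic}[1]
\REQUIRE Independent examples $\f^{(1)},\dots,\f^{(M)}$ with the law of $\f^*$, and the denoiser $\Phi(\cdot,c_r)$
\FOR{$j=1$ to $M$}
\STATE Simulate the noising process of $\f^{(j)}$ and record its loss spectrum $(\ell_i^{(j)})$
\ENDFOR
\RETURN $\widetilde\lambda_i=\max_j\ell_i^{(j)}$ for $i=1,\dots,n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-sample guarantee]\label{thm:learn}
Suppose that some design has $|\lambda|\le m$ and $\Xi(\lambda)\le\delta$, where $0<\delta\le m$. With $M=\lfloor m/\delta\rfloor$, Algorithm~\ref{alg:loss} satisfies
\[
  \E|\widetilde\lambda|\le2m\qquad\text{and}\qquad\E\,\Xi(\widetilde\lambda)\le2\delta .
\]
Consequently, both bounds of Theorem~\ref{thm:main} hold for $\widetilde\lambda$, on average over the examples, with $\beta$ replaced by $2\delta$.
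\end{theorem}

The next theorem shows that the denoiser is essential.

\begin{theorem}[The generator alone is insufficient]\label{thm:lower}
Let $k\ge\log n$, and let $0<\varepsilon\le1$ be such that $\varepsilon^2n$ is an integer that is at least $32k$. There is a random $k^2$-Lipschitz generator $G\colon\mathbb R^{2k}\to\X$, with range $\F$ in the unit ball, for which the following hold when $\f^*=G(\bz)$ and $\bz$ is standard Gaussian.
\begin{enumerate}
  \item[(i)] With probability at least $1-2^{-k}$, we have $\kappa(\F-\F)\le8$. For every such $G$, Algorithm~\ref{alg:loss} uses $O(k\log^2n)$ evaluations of the Bayes denoiser to find a design of expected budget $O(k\log n)$, from which $\f^*$ is recovered to error $\varepsilon/3$ with probability at least $9/10$.
  \item[(ii)] Consider any procedure that evaluates $G$ and its Jacobian at $Q$ adaptively chosen points, and then outputs a distribution over masks of expected size at most $m$. Every decoder, even one that knows $G$, satisfies
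  \[
    \PP\big(\|\widehat\f-\f^*\|<\varepsilon/2\big)\le\frac{2\varepsilon^2m}{k}+\frac{Q^2}{2^k}+\frac2k+\frac{2}{2^{k/2}},
  \]
  where the probability includes the choice of $G$.
\end{enumerate}
\end{theorem}

With $\varepsilon^2n=32k$ and $k$ large, every method that makes $o(2^{k/2})$ generator evaluations needs $\Omega(n)$ measurements. This includes Monte Carlo Christoffel sampling.

\begin{remark}[Sampling by the energy spectrum]
The order $k/\varepsilon^2$ in (ii) is tight. With $T=1$ and $\Phi_0=\mathbf 0$, the loss spectrum is $\ell_i=\|\Pj_i\f^*\|^2/\sigma^2$, which can be computed without a denoiser. Theorem~\ref{thm:main} then gives a guarantee for the familiar practice of sampling according to the spectra of training images~\cite{knoll}. For the generator above, take $\Phi_1$ to be the posterior mean and $\sigma^2$ a small multiple of $\varepsilon^2/k$. The uniform design of budget $\sigma^{-2}$ then leaves no loss uncovered.
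\end{remark}

\section{Conclusion}
The frequency content of a denoiser's loss specifies a sufficient set of Fourier sampling rates. These rates can be estimated with a finite-sample guarantee, they apply to trained networks as they are, and they degrade under prompt mismatch through a R\'enyi divergence. We report no experiments, and several questions remain.
\begin{enumerate}
  \item The weights in~\eqref{eq:decoder} can have exponentially large variance, and posterior sampling is intractable in general~\cite{gupta}. For which models can an efficient decoder attain these rates?
  \item Covering the loss is sufficient, but we do not claim that it is necessary for each prior. How large is $B_\alpha$ for natural images, and how much does conditioning reduce it?
  \item Our denoisers act on signals. Is there an analogous statement for the latent-space loss of a latent diffusion model?
\end{enumerate}

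\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of the recovery guarantee}
Fix a value $\f$ of $\f^*$. Through~\eqref{eq:sampler}, we regard $\Y_t$, $\ba_t$, $\bu_{i,t}$, $L_i$ and $\ell_i$ as functions of $\bw\in\X^T$. The vectors $\ba_t$ and $\bu_t=\sum_i\bu_{i,t}$ depend only on $\bw_1,\dots,\bw_{t-1}$. We use three laws for $\bw$, defined recursively by
\[
  \gamma\colon\ \bw_t=\bg_t,\qquad
  P\colon\ \bw_t=\ba_t+\bg_t,\qquad
  \widetilde P\colon\ \bw_t=\bu_t+\bg_t .
\]
Under $P$, the path $(\Y_t)$ is the noising process of $\f$. Since the spaces $E_i$ are orthogonal, $d\widetilde P/d\gamma=\prod_iL_i$.

We begin with an exact comparison between the mask and the law $\widetilde P$.

\begin{theorem}[Transfer from Gaussian noise to subsampling]\label{thm:transfer}
Let $\Psi$ be a bounded Borel map from $\X^T$ to a separable Hilbert space $\mathbb H$, and define
\[
  \widehat\Psi_\Omega=\E_\gamma\Big[\Psi\prod_{i\in\Omega}\frac{L_i-q_i}{p_i}\Big].
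\]
Then $\E_\Omega\|\widehat\Psi_\Omega-\theta\|^2\le\E_{\widetilde P}\|\Psi-\theta\|^2$ for every $\theta\in\mathbb H$.
\end{theorem}

\begin{proof}
A frequency with $\lambda_i=0$ has $L_i=1$ and never lies in $\Omega$. We omit such frequencies from all products and index sets.

First we arrange that every allowance is spent. Append a variable $\bw_{T+1}$, put $\bu_{i,T+1}=\sqrt{b_{i,T}}\,\be_i$, and extend $\gamma$, $\widetilde P$ and $L_i$ accordingly. Under $\gamma$, given $\bw_1,\dots,\bw_T$, the new factors of the $L_i$ are independent and have mean one. The weight in $\widehat\Psi_\Omega$ is affine in each $L_i$, and $\Psi$ does not involve $\bw_{T+1}$. Hence neither side of the claim changes, and now
\[
  \sum_t\|\bu_{i,t}\|^2=\lambda_i\qquad\text{for every $i$ and every }\bw .
\]

Under $\widetilde P$ we have $\log L_i=M_i+\lambda_i/2$, where $M_i=\sum_t\langle\bu_{i,t},\bg_t\rangle$. For real numbers $x_i$, the vector $\bv_t=\sum_ix_i\bu_{i,t}$ is determined by $\bg_1,\dots,\bg_{t-1}$, and orthogonality gives $\sum_t\|\bv_t\|^2=\sum_ix_i^2\lambda_i$. Integrating out $\bg_{T+1},\dots,\bg_1$ in turn yields
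\[
  \E_{\widetilde P}\exp\Big(\sum_ix_iM_i-\frac12\sum_ix_i^2\lambda_i\Big)
  =\E\exp\sum_t\Big(\langle\bv_t,\bg_t\rangle-\frac12\|\bv_t\|^2\Big)=1 .
\]
Thus the $M_i$ are independent $\mathcal N(0,\lambda_i)$ variables, however the denoiser couples the frequencies. This is a discrete-time form of Knight's theorem~\cite{knight}. It follows that the $L_i^{-1}$ are independent under $\widetilde P$, with mean $1$ and variance $e^{\lambda_i}-1=p_i/q_i$. Therefore the functions
\[
  \psi_A=\prod_{i\in A}\sqrt{q_i/p_i}\,\big(1-L_i^{-1}\big),
\]
indexed by sets $A$ of frequencies, are orthonormal in $L^2(\widetilde P)$.

Next, the functions
\[
  \chi_A(\Omega)=\prod_{i\in A}\frac{\mathbf 1\{i\in\Omega\}-p_i}{\sqrt{p_iq_i}}
\]
form an orthonormal basis for functions of the mask. Put $W_i=(L_i-q_i)/p_i$ if $i\in\Omega$, and $W_i=1$ otherwise. For fixed $\bw$,
\[
  \E_\Omega W_i=L_i,\qquad
  \E_\Omega\big[\chi_{\{i\}}W_i\big]=\frac{q_i(L_i-q_i)-p_iq_i}{\sqrt{p_iq_i}}=\sqrt{q_i/p_i}\,(L_i-1).
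\]
The frequencies enter the mask independently, so
\begin{equation}\label{eq:coeff}
  \E_\Omega\big[\chi_A\widehat\Psi_\Omega\big]=\E_\gamma\Big[\Psi\,\psi_A\prod_iL_i\Big]=\E_{\widetilde P}[\Psi\psi_A].
\end{equation}
For the constant map $\Psi\equiv\theta$, only the coefficient with $A=\emptyset$ survives, and $\widehat\Psi_\Omega=\theta$. By linearity we may thus assume $\theta=0$. Parseval's identity, \eqref{eq:coeff} and Bessel's inequality give
\[
  \E_\Omega\|\widehat\Psi_\Omega\|^2=\sum_A\big\|\E_{\widetilde P}[\Psi\psi_A]\big\|^2\le\E_{\widetilde P}\|\Psi\|^2 .\qedhere
\]
\end{proof}

We next pass from $\widetilde P$ to $P$. Write $\mathsf h(P,P')$ for the $L^2$ distance between the square roots of the densities of two laws, and recall that $\mathsf h^2\le\KL$.

\begin{lemma}[Effect of the uncovered loss]\label{lem:hellinger}
Let $\beta_\f=\E_P\min\{1,U(\lambda)\}$. Then $\mathsf h(P,\widetilde P)\le4\sqrt{\beta_\f}$.
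\end{lemma}

\begin{proof}
Put $V_t=\sum_{j\le t}\|\ba_j-\bu_j\|^2$, which depends only on $\bw_1,\dots,\bw_{t-1}$. By construction,
\[
  \|\Pj_i\ba_t-\bu_{i,t}\|^2\le\|\Pj_i\ba_t\|^2-\|\bu_{i,t}\|^2
  \qquad\text{and}\qquad
  \sum_{t\le T}\|\bu_{i,t}\|^2=\min\{\ell_i,\lambda_i\}.
\]
Hence $V_T\le U(\lambda)$. Let $P'$ be the law that uses the drift $\bu_t$ when $V_t\le1$, and the drift $\ba_t$ otherwise. The chain rule for relative entropy gives
\[
  \mathsf h(P,P')^2\le\KL(P\|P')=\frac12\E_P\sum_t\|\ba_t-\bu_t\|^2\,\mathbf 1\{V_t\le1\}\le\frac{\beta_\f}{2}.
\]
The densities of $P'$ and $\widetilde P$ agree on $\{V_T\le1\}$, so $\mathsf h(P',\widetilde P)^2\le2P'(V_T>1)$. By the triangle inequality in $L^2$,
\[
  P'(V_T>1)^{1/2}\le P(V_T>1)^{1/2}+\mathsf h(P,P')\le\big(1+2^{-1/2}\big)\sqrt{\beta_\f}.
\]
Altogether, $\mathsf h(P,\widetilde P)\le(2^{-1/2}+\sqrt2+1)\sqrt{\beta_\f}\le4\sqrt{\beta_\f}$.
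\end{proof}

The main theorem follows from two choices of $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:transfer}, Lemma~\ref{lem:hellinger} and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:master}
  \big(\E_\Omega\|\widehat\Psi_\Omega-\theta\|^2\big)^{1/2}
  \le\big(\E_P\|\Psi-\theta\|^2\big)^{1/2}+4\sqrt{\beta_\f}\,\sup_{\bw}\|\Psi-\theta\| .
\end{equation}
For (i), take $\Psi=\Phi_T(\Y_T)$ and $\theta=\f$. The supremum is at most $2R$. Since $\E\beta_{\f^*}=\beta(\lambda)$, Minkowski's inequality over $\f^*$ gives the claim.

For (ii), let $\varphi\colon\X\to\mathbb H$ be the feature map of the Gaussian kernel $\exp(-\|\bx-\bx'\|^2/r^2)$. Then
\[
  \|\varphi(\bx)-\varphi(\bx')\|^2=2-2e^{-\|\bx-\bx'\|^2/r^2}.
\]
This is at most $2\min\{1,\|\bx-\bx'\|^2/r^2\}$, and it exceeds $1$ when $\|\bx-\bx'\|>r$. Take $\Psi=\varphi(\Phi_T(\Y_T))$ and $\theta=\varphi(\f)$. Let $\widehat\f_r$ be the first point $\bx$ of a fixed dense sequence with $\|\varphi(\bx)-\widehat\Psi_\Omega\|<1/2$, or $\mathbf 0$ if there is none.

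If $\|\widehat\Psi_\Omega-\theta\|<1/2$, such a point exists and lies within $r$ of $\f$. By Markov's inequality and~\eqref{eq:master}, the probability of failure is at most
\[
  4\,\E_\Omega\|\widehat\Psi_\Omega-\theta\|^2\le8\,\E_P\|\Psi-\theta\|^2+256\,\beta_\f .
\]
Averaging over $\f^*$ completes the proof.
\end{proof}

\subsection{Proof of the mismatch bounds}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
For $x\ge0$ and $y>0$ we have $(x-y)_+\le x^\alpha y^{1-\alpha}$. Hence, when $\Lambda_\alpha$ is finite,
\[
  \Xi(m\mu_{c_s})\le m^{1-\alpha}\sum_{i:\,\|\ell_i\|_\alpha>0}\|\ell_i\|_\alpha^\alpha\,\mu_{c_s}(i)^{1-\alpha}=S_\alpha(\Lambda_\alpha/m)^{\alpha-1}.
\]
This proves (i).

For (ii), let $d=n=k$ and let $\f^*$ have independent uniform signs as its coordinates. Take $s_t=t$, $\Phi_0=\mathbf 0$, and let $\Phi_t$ be the coordinatewise sign for $t\ge1$. A given coordinate is wrong at step $t$ with probability at most $e^{-t/2}$. Therefore $\mathcal E\to0$ as $T\to\infty$, and
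\[
  1\le\|\ell_i\|_\alpha\le1+4\sum_{t\ge1}e^{-t/(2\alpha)}\le9\alpha .
\]
By symmetry, $\nu=\nu_{c_*,c_r}$ is uniform. For $0<\vartheta\le1/k$, let $\mu(1)=\vartheta$ and spread the remaining mass evenly, so that $\mu(i)\ge1/k$ for $i>1$. If $m\le1/(2\vartheta)$, frequency $1$ is missed with probability at least $1/2$. Every decoder then has error at least $1$ with conditional probability at least $1/2$. Finally,
\[
  e^{(\alpha-1)\mathsf D_\alpha(\nu\|\mu)}\le k^{-\alpha}\vartheta^{1-\alpha}+1,
  \qquad
  \KL(\nu\|\mu)\le\frac1k\log\frac1{k\vartheta}.
\]
For any $\vartheta\le k^{-\alpha/(\alpha-1)}$, the first bound gives
\[
  S_\alpha^{1/(\alpha-1)}\Lambda_\alpha\le\big(2(9\alpha)^\alpha\big)^{1/(\alpha-1)}\,\vartheta^{-1},
\]
which proves the first assertion. The choice $\vartheta=e^{-k}/k$ proves the second.
\end{proof}

\subsection{Proofs of the comparison results}
We first bound the total loss of the Bayes denoiser by the information in any other observation that permits recovery.

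\begin{lemma}[Loss of the Bayes denoiser]\label{lem:bayes}
Let $\|\f^*\|\le R$. Suppose that $\f^*$ can be estimated with mean squared error at most $\eta^2$ from a random variable $O$ with $I(\f^*;O)\le h$. Then the Bayes denoiser satisfies
\[
  H\le1+4h+2\eta^2/\sigma^2,\qquad \mathcal E^2\le\eta^2+2h\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $\mmse(s)$ be the least mean squared error of estimating $\f^*$ from $\sqrt s\,\f^*+\bg$. It is nonincreasing, and the I-MMSE identity~\cite{gsv} states that
\[
  I:=I(\f^*;\Y_T)=\frac12\int_0^{s_T}\mmse(s)\,ds .
\]
Hence $\mathcal E^2=\mmse(s_T)\le2\sigma^2I$. Since $\Delta_t\le2\Delta_{t-1}$ for $t\ge2$,
\[
  H=\sum_{t=1}^T\Delta_t\,\mmse(s_{t-1})\le s_1R^2+2\int_0^{s_T}\mmse(s)\,ds\le1+4I .
\]
Take the noise independent of $(\f^*,O)$. The same identity, applied conditionally on $O$, gives $I(\f^*;\Y_T\mid O)\le\eta^2/(2\sigma^2)$. Therefore $I\le h+\eta^2/(2\sigma^2)$, and both claims follow.
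\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:christoffel}]
Apply Lemma~\ref{lem:bayes} with $O$ the center of the cover nearest to $\f^*$, and $h=\log N$. This gives $\mathcal E^2\le3\eta^2$ and $H\le7\log N$. Let $\pi_t$ be the conditional law of $\f^*$ given $\Y_t$, and put
\[
  Z=\sum_{t=1}^T\Delta_t\int\|\f^*-\f'\|^2\,\pi_{t-1}(d\f').
\]
By Jensen's inequality, $\sum_i\ell_i\le Z$ and $\ell_i\le K(\F-\F)(i)\,Z$. Also $\E Z=2H\le14\log N$. If $Z\le m/\Lambda$, then $U(m\mu_{c_s})=0$. The bound on $\beta$ now follows from Markov's inequality.

It remains to bound $\|Z\|_\alpha$. As in~\cite{jalal}, we compare a posterior sample with an explicit estimator. Fix $t\ge1$ and write $\Y_t/s_t=\f^*+\bg/\sqrt{s_t}$. For each center $\bx$, let $\bv_\bx=\sqrt{s_t}(\bx-\f^*)$, and set
\[
  \Gamma=\max_{\bx:\,\bv_\bx\ne\mathbf 0}\frac{|\langle\bg,\bv_\bx\rangle|}{\|\bv_\bx\|}.
\]
Given $\f^*$, this is a maximum of at most $N$ absolute values of standard Gaussians. Thus $\|\Gamma^2\|_\alpha\lesssim\log N+\alpha$. Let $\widehat\bx$ be the center nearest to $\Y_t/s_t$. Comparing it with $O$ gives
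\[
  \|\bv_{\widehat\bx}\|^2-2\Gamma\|\bv_{\widehat\bx}\|\le\|\bv_O\|^2+2\Gamma\|\bv_O\|,
\]
and so $\|\bv_{\widehat\bx}\|\le\|\bv_O\|+2\Gamma\le\eta/\sigma+2\Gamma$. If $\f'$ is drawn from $\pi_t$, then $(\f',\widehat\bx)$ and $(\f^*,\widehat\bx)$ have the same law. Hence
\[
  \big\|s_t\|\f^*-\f'\|^2\big\|_\alpha\le4\big\|\|\bv_{\widehat\bx}\|^2\big\|_\alpha\lesssim\eta^2/\sigma^2+\log N+\alpha .
\]
The first term of $Z$ is at most $4$, and $\Delta_{t+1}=s_t$ for $t\ge1$. By the inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:Z}
  \|Z\|_\alpha\lesssim T\big(\eta^2/\sigma^2+\log N+\alpha\big).
\end{equation}
This estimate holds for every $\sigma$. Substituting $\sigma^2=\eta^2/\log N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let $O$ consist of the scheme's randomness and observations. By the chain rule and the capacity formula for a Gaussian channel,
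\[
  I(\f^*;O)\le h:=\frac{m_0}{2}\log(1+R^2/\tau^2).
\]
Take $\sigma^2=\varepsilon\eta^2/(2h)$. Lemma~\ref{lem:bayes} gives $\mathcal E^2\le(1+\varepsilon)\eta^2$ and $H\le1+8h/\varepsilon$. Apply~\eqref{eq:linear} with $\mu_{c_s}=\nu_{c_*,c_r}$ and $\delta=(\varepsilon\eta/(8R))^2$. By Theorem~\ref{thm:main}(i), the error is at most $\sqrt{1+\varepsilon}\,\eta+\varepsilon\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
We use Talagrand's moment inequality~\cite[Theorem 6.20]{lt}. For independent centered random vectors $X_j$ in a Banach space and $p\ge2$, it implies
\[
  \Big\|\,\big\|\textstyle\sum_jX_j\big\|\,\Big\|_p\le Cp\Big(\E\big\|\textstyle\sum_jX_j\big\|+\big\|\max_j\|X_j\|\big\|_p\Big).
\]
Let $\Pj_i$ act on each component of $\ba=(\ba_1,\dots,\ba_T)$, so that $\ell_i=\|\Pj_i\ba\|^2$. Apply the inequality within each color, with $p=2\alpha$ and $X_j=\Pj_i(\ba^{(j)}-\E\ba^{(j)})$. By independence, the first term on its right is at most $(\sum_j\E\|\Pj_i\ba^{(j)}\|^2)^{1/2}$. Centering at most doubles the second term. Adding the colors and squaring gives
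\[
  \|\ell_i\|_\alpha\lesssim\|\Pj_i\E\ba\|^2+\chi^2\alpha^2\Big(\sum_j\E\|\Pj_i\ba^{(j)}\|^2+\big\|\max_j\|\Pj_i\ba^{(j)}\|^2\big\|_\alpha\Big).
\]
Now sum over $i$. We have $\sum_i\|\Pj_i\E\ba\|^2\le H$ and $\sum_{i,j}\E\|\Pj_i\ba^{(j)}\|^2=H$. The entries of the unitary Fourier matrix have modulus $d^{-1/2}$, so the Cauchy--Schwarz inequality gives
\[
  \|\Pj_i\ba^{(j)}\|^2\le\frac{v\dim E_i}{d}\,\|\ba^{(j)}\|^2 .
\]
Since $\sum_i\dim E_i=d$, the claim follows.
\end{proof}

\subsection{Proofs of the learning guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use the elementary bound
\begin{equation}\label{eq:max}
  \max_j\ell_i^{(j)}\le\lambda_i+\sum_j(\ell_i^{(j)}-\lambda_i)_+ ,
\end{equation}
as in~\cite{lai}. Summing over $i$ gives $\E|\widetilde\lambda|\le m+M\delta\le2m$.

Now add an independent spectrum $\ell^{(0)}$. For fixed $i$, consider the $M+1$ numbers
\[
  \Big(\ell_i^{(j)}-\max_{j'\ne j}\ell_i^{(j')}\Big)_+,\qquad 0\le j\le M .
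\]
They have the same expectation. At most one of them is nonzero, and it is at most $\max_{0\le j\le M}\ell_i^{(j)}$. The number with $j=0$ equals $(\ell_i^{(0)}-\widetilde\lambda_i)_+$. Applying~\eqref{eq:max} to all $M+1$ spectra gives
\[
  \E\,\Xi(\widetilde\lambda)\le\frac{m+(M+1)\delta}{M+1}\le2\delta .
\]
For the last assertion, apply Theorem~\ref{thm:main} conditionally on $\widetilde\lambda$ and average, using Minkowski's inequality in part (i).
\end{proof}

Finally, we construct a generator whose important frequencies show up only in rare pairs of outputs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a uniformly random set $A$ of $\varepsilon^2n$ frequencies. Independently, partition $\{\pm1\}^{2k}$ uniformly at random into $2^k$ groups of size $2^k$. For $\omega\in\{\pm1\}^{2k}$, let
\[
  \bx_\omega=n^{-1/2}\sum_i\xi_i(\omega)\be_i .
\]
For $i\in A$, the $\xi_i(\omega)$ are independent uniform signs. For $i\notin A$, one independent uniform sign is drawn per group and shared by its members. Define
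\[
  G(\bz)=\min\big\{1,\,k^2\min_j|z_j|\big\}\;\bx_{\operatorname{sign}(\bz)} .
\]
This map is $k^2$-Lipschitz on each orthant and vanishes on the boundaries between orthants. It is therefore $k^2$-Lipschitz everywhere.

\emph{Proof of (i).} Call $G$ \emph{separated} if distinct words $\bx_\omega$ in the same group differ in at least $|A|/4$ coordinates, and words in different groups differ in at least $n/4$ coordinates. By Hoeffding's inequality and a union bound, separation fails with probability at most $2^{4k}e^{-|A|/8}\le2^{-k}$. When it holds, distinct words are at distance at least $\varepsilon$.

Every element of $\F-\F$ has the form $t\bx_\omega-t'\bx_{\omega'}$ with $t,t'\in[0,1]$. Its coordinates have modulus $|t-t'|/\sqrt n$ where the two words agree, and $(t+t')/\sqrt n$ where they differ. A coordinate of the first kind carries at most a fraction $1/n$ of the energy. If there are $j$ coordinates of the second kind, each carries at most a fraction $1/j$. Words in the same group differ only on $A$. For separated $G$, the Christoffel function is therefore at most $4/|A|$ on $A$ and at most $4/n$ elsewhere, so $\kappa\le8$.

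Now fix any realization with $\kappa\le8$, and take $\eta=\varepsilon/100$. The range is covered by $N=2^{2k}\lceil1/\eta\rceil$ balls of radius $\eta$. In Proposition~\ref{prop:christoffel} we thus have $\log N\lesssim k$ and $T\lesssim\log n$. For $\alpha=C\log n$ with $C$ large, it gives $S_\alpha\lesssim k\log n$. By~\eqref{eq:linear} with $\delta=10^{-4}$, some design of budget $O(k\log n)$ has $\Xi\le\delta$. Theorem~\ref{thm:learn} applies with $M=O(k\log n)$. By Theorem~\ref{thm:main}(ii) with $r=\varepsilon/3$, the probability of failure is at most $48\eta^2/r^2+512\delta<1/10$.

\emph{Proof of (ii).} We may suppose that each evaluation reveals the whole word of the orthant queried. Consider an ideal experiment in which every new orthant receives a fresh uniform word. There the queries and the mask are independent of $A$ and of the partition. Two distinct queried orthants thus share a group with probability at most $Q^22^{-k}$, and $\E|\Omega\cap A|\le\varepsilon^2m$.

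Given $A$ and the partition, words from distinct groups are independent and uniform in the real experiment as well. The two experiments can therefore be coupled to agree until two queried orthants share a group. By Markov's inequality, in the real experiment,
\[
  \PP\big(|\Omega\cap A|>k/2\big)\le2\varepsilon^2m/k+Q^22^{-k}.
\]
The event $\min_j|z_j|<k^{-2}$ has probability at most $2/k$ and is independent of $\operatorname{sign}(\bz)$. Condition on its complement, on a separated $G$, on a mask with $|\Omega\cap A|\le k/2$, on the group of $\operatorname{sign}(\bz)$, and on the decoder's randomness. The signal is then uniform over $2^k$ words at mutual distance at least $\varepsilon$. These words produce at most $2^{k/2}$ distinct measurement vectors, and each output of the decoder is at distance less than $\varepsilon/2$ from at most one word. The conditional probability of success is thus at most $2^{-k/2}$. Adding the probabilities of the excluded events proves the claim.
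\end{proof}

\end{document}
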